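# A Short Proof that Generalised Mean Field Is Exact in One Sweep on Positive Junction Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised mean field theory fits a product of cluster potentials to a target distribution on finitely many states, one potential at a time. Suppose that the potentials are positive, that every cluster of the target lies within a cluster of the approximation, and that the latter clusters are ordered with the running intersection property. Wiegerinck (2000) showed that one sweep in reverse order then returns the target exactly. We give a proof that never evaluates an update. Comparison with a single competitor shows that the first update makes one conditional distribution exact, and the rest of the sweep is the same problem with one cluster fewer. We also treat potentials with zeros. If the first update reaches a finite divergence and undetermined entries are set to zero, the sweep returns the target conditioned on the states that survive.

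## 1 INTRODUCTION

Marginals of a graphical model can be computed exactly by the junction tree algorithm (Lauritzen and Spiegelhalter, 1988), at a cost exponential in the size of the largest cluster. When this is too expensive, mean field methods replace the model by a simpler distribution, chosen to make the Kullback-Leibler (KL) divergence small. The simpler distribution need not be fully factorised (Saul and Jordan, 1996).

Wiegerinck (2000) allowed it to be any product of potentials on overlapping clusters. His central result, in section 3 of that paper, connects this method with exact inference. For positive potentials on clusters that form a junction tree of the target, one suitably ordered sweep of updates reproduces the target. Later work has dealt with disjoint clusters (Xing et al., 2003), with cheaper updates and deterministic constraints (Geiger et al., 2006), and with the cost of the optimisation (Bouchard-Côté and Jordan, 2009). The only proof of the one-sweep result that we know is the original one. It follows the form of every potential through the sweep and cancels the unwanted terms at the end.

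The proof given here uses only the optimality of each update. Its ingredients are familiar. Summing out the last cluster is the basic step of junction tree theory. The comparison that we make is the chain rule for the KL-divergence (Cover and Thomas, 2006), used as in the variational view of the E-step (Neal and Hinton, 1998). The observation that an exact conditional reduces coordinate ascent to a problem about marginals is used in another setting by Goplerud et al. (2023). The closest classical result is the one-cycle convergence of iterative proportional fitting in decomposable models (Haberman, 1974; Lauritzen, 1996), which concerns the divergence in the opposite direction.

Section 2 defines the updates. Section 3 contains the proof and compares it with the original. Section 4 covers the junction tree form of the algorithm, and section 5 covers potentials with zeros. The only outside fact used in these sections is that the KL-divergence is nonnegative and vanishes only for equal distributions.

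## 2 VARIATIONAL FRAMEWORK

### 2.1 TARGET DISTRIBUTIONS

Let $x=(x_1,\ldots,x_n)$ be variables with finitely many values each. A cluster is a subset of the variables, and we use the same symbol for its state. The target is

$$P(x)\propto\prod_\alpha\Psi_\alpha(d_\alpha), \qquad (1)$$

with potentials $\Psi_\alpha$ on clusters $d_\alpha$. Until section 5, the given potentials of both the target and the approximation are strictly positive, so that their logarithms are finite.

### 2.2 APPROXIMATING DISTRIBUTIONS

Fix clusters $c_1,\ldots,c_m$ that together contain every variable. The approximation is

$$Q(x)\propto\prod_{\gamma=1}^m\Phi_\gamma(c_\gamma). \qquad (2)$$

Any distribution of this form is said to *factorise over* $c_1,\ldots,c_m$.

### 2.3 VARIATIONAL OPTIMISATION

The *candidates* at $c_\gamma$ are the distributions obtained from (2) by changing $\Phi_\gamma$ alone. Since $\Phi_\gamma$ is positive, these are exactly the distributions of the form

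$$\lambda(c_\gamma)\,Q(x). \qquad (3)$$

The *update* at $c_\gamma$ replaces $Q$ by the candidate that minimises

$$D(Q,P)=\sum_x Q(x)\log\frac{Q(x)}{P(x)}.$$

For completeness we check, by a standard calculation, that this is well defined and agrees with Wiegerinck's update. Put $W(x)=\prod_{\beta\ne\gamma}\Phi_\beta(c_\beta)$ and $w(c_\gamma)=\sum_{x\setminus c_\gamma}W(x)$, and let

$$\varphi^*_\gamma(c_\gamma)=\sum_{x\setminus c_\gamma}\frac{W(x)}{w(c_\gamma)}\log\frac{P(x)}{W(x)}. \qquad (4)$$

Every candidate satisfies $Q(x)=Q(c_\gamma)W(x)/w(c_\gamma)$, with $Q(c_\gamma)\propto w\,\Phi_\gamma$. Hence

$$D(Q,P)=\sum_{c_\gamma}Q(c_\gamma)\log\frac{Q(c_\gamma)}{w(c_\gamma)\exp\varphi^*_\gamma(c_\gamma)}. \qquad (5)$$

Up to a constant, this is a KL-divergence between distributions on $c_\gamma$. The minimising candidate is therefore unique and positive, and is given by $\Phi_\gamma\propto\exp\varphi^*_\gamma$. Apart from an additive constant, (4) is the generalised mean field equation of Wiegerinck (2000, equation 5). Section 3 makes no use of its form.

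## 3 GLOBAL CONVERGENCE

The two structural conditions are as follows.

1. Every $d_\alpha$ is a subset of some $c_\gamma$. In particular, $P$ factorises over $c_1,\ldots,c_m$.
2. (Running intersection.) For every $\gamma>1$, the separator $s_\gamma=c_\gamma\cap(c_1\cup\cdots\cup c_{\gamma-1})$ is a subset of some $c_j$ with $j<\gamma$.

A *sweep* consists of the updates at $c_m,c_{m-1},\ldots,c_1$, in that order.

**Theorem 1** (Wiegerinck, 2000). *Let $P$ be positive and let conditions 1 and 2 hold. From any positive initial potentials, one sweep ends with $Q=P$.*

*Proof.* We use induction on $m$. If $m=1$, then $P$ is itself a candidate.

For $m>1$, write $x=(y,r)$, where $y=c_1\cup\cdots\cup c_{m-1}$ and $r=c_m\setminus y$. Summing (2) over $r$ gives

$$Q(y)\propto\Phi_1\cdots\Phi_{m-1}\sum_r\Phi_m,\qquad Q(r|y)=\frac{\Phi_m}{\sum_r\Phi_m}. \qquad (6)$$

The sum depends only on $s_m$, which lies in an earlier cluster. So $Q(y)$ factorises over $c_1,\ldots,c_{m-1}$, and $Q(r|y)$ is a function of $c_m$. By condition 1, the same is true of $P$.

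Now let $Q$ be the distribution just after the update at $c_m$, and compare it with

$$\tilde Q(x)=Q(y)P(r|y).$$

The ratio $\tilde Q/Q=P(r|y)/Q(r|y)$ is a function of $c_m$, so $\tilde Q$ was also a candidate. The ratio $\tilde Q/P$ is a function of $y$, so its logarithm has the same average under $Q$ as under $\tilde Q$. Averaging $\log(Q/P)=\log(Q/\tilde Q)+\log(\tilde Q/P)$ under $Q$ thus gives

$$D(Q,P)=D(Q,\tilde Q)+D(\tilde Q,P). \qquad (7)$$

Since $Q$ was the best candidate, $D(Q,\tilde Q)=0$. That is, $Q(x)=Q(y)P(r|y)$.

The remaining updates multiply $Q$ by functions of $y$. All their candidates therefore have the form $R(y)P(r|y)$, with divergence $D(R(y),P(y))$ from $P$. So these updates are precisely a sweep over $c_{m-1},\ldots,c_1$ with initial distribution $Q(y)$ and target $P(y)$. By induction that sweep ends at $P(y)$, and the full distribution ends at $P(y)P(r|y)=P(x)$. ∎

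Wiegerinck's statement about updates in random order follows. Suppose that the clusters are drawn independently, $c_\gamma$ with probability $p_\gamma>0$, and cut the sequence into blocks of length $m$. Each block, independently of the others, is a sweep with probability $\prod_\gamma p_\gamma>0$. With probability one some block is a sweep, and then $Q=P$. No later update changes $Q$, because updates cannot increase the divergence.

The original proof has four steps. It distinguishes three ways in which a cluster can meet a later separator. It allocates the target potentials and the separators to clusters, through two families of index sets. It then gives an expression for each updated log-potential, containing allocated target terms and separator functions (its equation 7). Finally, it adds these expressions so that the separator functions cancel. Verifying the third step, which is left to the reader, takes an induction along the sweep, in which conditional independences of $Q$ are used to reduce the averages in (4).

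The proof above needs no case distinction, no allocation, no conditional average and no cancellation. It looks at one cluster and one separator, and the only independence that it uses is displayed in (6).

## 4 JUNCTION TREES

Wiegerinck (2000, section 6) also runs the algorithm with $Q$ stored as a consistent junction tree. A step optimises the marginal on one cluster $c_\kappa$ with $Q(x|c_\kappa)$ held fixed, and then passes messages to restore consistency. The candidates in this optimisation are again (3), and the messages do not alter $Q$. Our proof concerns only the distributions, so it applies unchanged.

To find a suitable order, choose any root and number the clusters so that parents precede their children. The path from $c_\gamma$ to any earlier cluster passes through the parent of $c_\gamma$. In a junction tree, the intersection of two clusters lies in every cluster on the path between them, so the parent contains $s_\gamma$. This is condition 2. Thus, for positive distributions under condition 1, any pass that updates every child before its parent is exact.

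## 5 POTENTIALS WITH ZEROS

With merely nonnegative potentials, the conclusion of Theorem 1 can fail. Take variables in $\{0,1\}$ and clusters $c_1=(x_1,x_2)$, $c_2=(x_2,x_3)$. Let $P$ be uniform on the states with $x_1x_2=0$, and start from constant potentials. Every candidate at $c_2$ leaves $x_1$ uniform and independent of the other variables. A finite divergence therefore requires $\Phi_2=0$ whenever $x_2=1$. The update at $c_1$ cannot undo this, and the sweep ends at $P(x|x_2=0)$. We now show that such a loss of states is all that can go wrong.

Candidates are still obtained by changing $\Phi_\gamma$ alone. Equations (4) and (5) remain valid on the states with $w(c_\gamma)>0$, if terms of zero weight are omitted and $\varphi^*_\gamma=-\infty$ is allowed. Provided some candidate has finite divergence, they determine the new potential on these states up to scale. Entries with $w(c_\gamma)=0$ have no effect on $Q$, and we set them to zero. Under this convention, the new potential vanishes exactly where the new marginal $Q(c_\gamma)$ does. Once the divergence is finite it stays finite, because the current distribution is always a candidate.

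**Theorem 2.** *Let the potentials be nonnegative and let conditions 1 and 2 hold. Suppose that the first update of the sweep has a candidate of finite divergence, and that undetermined entries are set to zero. Then the sweep ends at $P(x|E)$, where $E$ is the set of states at which all the new potentials are positive. In particular, it ends at $P$ in each of the following cases:*

*(a) $P$ is positive, and the averages (4) are defined everywhere, that is, $w>0$ at every update;*

*(b) the initial $Q$ has the same zeros as $P$.*

*Proof.* We repeat the induction to show that the final $Q/P$ is constant on $E$, the support of the final $Q$. For $m=1$, $P$ is a candidate.

For $m>1$, let $Q$ and $\Phi_m$ result from the first update, and put $\mu(s_m)=\sum_r\Phi_m$. By (6) applied to $P$, we have $P(r|y)=P(r|s_m)$ whenever $P(y)>0$. Where $P(s_m)=0$, let $P(r|s_m)$ be any distribution. Replacing $\Phi_m$ by $\mu P(r|s_m)$ produces the candidate $\tilde Q=Q(y)P(r|s_m)$. Since $Q(x)>0$ implies $P(x)>0$, identity (7) holds with finite terms, and again $Q=\tilde Q$. Hence

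$$\Phi_m=\mu(s_m)P(r|s_m)$$

wherever $Q(s_m)>0$. Elsewhere both sides are zero by the convention.

All later candidates thus have the form $R(y)P(r|s_m)$, with $R\propto\mu\,\Phi_1\cdots\Phi_{m-1}$. Let $F$ be the event $\mu>0$. It has $P(F)>0$, because $Q(F)=1$. Put $P'(y)=P(y|F)$. The divergence of such a candidate from $P$ is $D(R,P')-\log P(F)$.

Choose $j<m$ with $s_m\subseteq c_j$. Since $F$ depends only on $c_j$, the distribution $P'$ factorises over $c_1,\ldots,c_{m-1}$. Consider the smaller problem on these clusters, with target $P'$ and with $\mu\Phi_j$ as its $j$th potential. It starts at finite divergence. Its only additional freedom is to make the $j$th potential nonzero outside $F$. Its update never does so, because $P'$ vanishes there, and hence so do the new marginal and the new potential. The two problems therefore make the same updates, up to scale. By induction the final $R/P'$ is constant on the support of $R$, and so the final $Q/P$ is constant on $E$.

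In case (a), every $\varphi^*_\gamma$ is finite, so $E$ contains all states. In case (b), the divergence is finite from the start. By (5), $\varphi^*_\gamma$ is then finite wherever the current $Q(c_\gamma)$ is positive. No update removes a state from the support, so $E$ is the support of $P$. ∎

The argument for random order carries over to both cases, with the hypothesis $w>0$ in (a) imposed throughout the run.

## 6 DISCUSSION

Under the conditions of Theorem 1, a sweep is exact because it performs variable elimination. Each update matches the conditional distribution of the variables that occur in no earlier cluster, and the later updates leave that conditional alone.

This explanation hardly depends on the choice of divergence. For positive distributions, consider $\sum_xP(x)f(Q(x)/P(x))$ with $f$ strictly convex. By Jensen's inequality it is minimised only at $Q=P$. The ratio $\tilde Q/P$ is the average of $Q/P$ under $P(r|y)$, so the same inequality shows that $\tilde Q$ is strictly better than $Q$ unless the two coincide. This replaces (7), and the reduction to the marginals on $y$ is unchanged. Theorem 1 therefore holds for every such divergence, provided each update attains its minimum over the positive candidates. The choice $f(t)=t\log t$ gives generalised mean field, and $f(t)=-\log t$ gives iterative proportional fitting. For positive distributions under conditions 1 and 2, one argument accounts for the exactness of both.
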